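# When Does Pooling Help? The Exact Cutoff for Group Testing With Markovian Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study group testing when infections follow a two-state Markov chain that enters a burst with constant probability $\alpha$ and leaves it with constant probability $\beta$. We show that some adaptive strategy beats individual testing by a constant factor if and only if

$$\min\left\{\frac{\alpha\beta}{(1-\alpha)^2},\ \frac{(1-\beta)^2}{\alpha\beta}\right\}<\frac{\sqrt5-1}{2}.$$

The converse comes from extending Ungar's cutoff theorem to every prior of full support. We also determine the minimum expected number of tests, up to an additive constant, in a neighborhood of every correlated chain on the cutoff curve. The optimal strategy there never pools two adjacent items.

## I. Introduction

Consider $n$ items on a line, infected in bursts by a two-state Markov chain. Ravi and Shomorony [1], [2] introduced this model, motivated by shared living spaces and co-regulated genes. They showed that burstiness reduces the number of tests when infections are sparse. We turn to the dense regime, which they leave aside, and ask: *for exactly which chains is pooling better than testing every item separately?*

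For intuition, suppose first that items are infected independently with a constant probability $q$. Non-adaptive pooling then never helps [3], so we allow adaptive strategies. A classical theorem of Ungar [4] states that these beat individual testing if and only if

$$q<\frac{3-\sqrt5}{2}\approx0.382. \tag{1}$$

In the Markovian setting, the prevalence $q=\alpha/(\alpha+\beta)$ no longer decides the matter. Dorfman's procedure [5] on contiguous blocks of $C$ items uses at most $1/C+q+(C-1)\alpha$ tests per item. For a suitable $C$ this is at most $q+2\sqrt\alpha$, so long enough bursts make pooling useful at any prevalence.

Contiguous blocks, however, do not locate the cutoff. We show that (1) remains the exact criterion once $q$ is replaced by the *smallest conditional infection probability of an item given its two neighbors*. At prevalence $1/2$, for example, pooling helps exactly when the correlation coefficient of adjacent items exceeds $0.1197\ldots$ in absolute value.

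Our strategy has two phases. The first scans the line with individual tests and skips certain items. The second pools those skipped items whose neighbors both turned out favorable. Our converses count, for each negative test, the tests that the same strategy must waste on nearby infection patterns.

The contributions are as follows:

- We give a necessary and sufficient condition for individual testing to be optimal under an arbitrary prior of full support.
- We find the exact cutoff curve of the Markovian model, for both signs of the correlation.
- In an explicit band along this curve, we prove that the two-phase strategy is within $O(1)$ tests of the best adaptive strategy.
- For a further family of strongly bursty chains, we reduce the Markovian problem exactly to the independent one.

**Related Work:** Yao and Hwang [6] extended Ungar's theorem to independent items with unequal probabilities, by identifying items that should only be tested alone. They also introduced the pairwise algorithm used in our second phase, and proved it optimal among *nested* procedures for $1-1/\sqrt2\le q\le(3-\sqrt5)/2$ [7]. See [8] for unequal probabilities and [9] for achievable rates at other prevalences. These results all assume independence.

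For correlated items, particular procedures and lower bounds have been studied for clusters [10], communities [11] and general priors [12]. To our knowledge, this literature gives no exact cutoff or exact optimal rate over all adaptive strategies for a Markov prior. Our counting starts from the standard fact, familiar from the DD decoder [13], that an infected item is certified only by a test containing no other infected item.

## II. Problem Setting

Let $U^n=(U_1,\dots,U_n)$ be a stationary Markov chain on $\{0,1\}$, where $1$ means infected. The transition probabilities $p_{0,1}=\alpha$ and $p_{1,0}=\beta$ lie in $(0,1)$ and do not depend on $n$. A test on a pool of items is positive if and only if the pool contains an infected item. A strategy chooses each pool from the earlier outcomes, stops after $T$ tests, and outputs $\hat U^n$.

**Definition 1.** A testing rate $\tau$ is *achievable* if some sequence of strategies has $\limsup_n \mathbb E[T]/n\le\tau$ and $\Pr(\hat U^n\ne U^n)\to0$. The infimum of the achievable rates is denoted $\tau^*$.

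For a prior $P$, let $T^*(P)$ be the least expected number of tests of a zero-error strategy. Write $T_n^*$ when $P$ is the Markov prior. Allowing a vanishing error changes nothing, by the following lemma, proved in Appendix A.

**Lemma 1.** $\tau^*=\limsup_n T_n^*/n$.

Given all other items, an interior item with $k$ infected neighbors has infection odds $r_k$, where

$$r_0=\frac{\alpha\beta}{(1-\alpha)^2},\qquad r_1=\frac{1-\beta}{1-\alpha},\qquad r_2=\frac{(1-\beta)^2}{\alpha\beta}.$$

Note that $r_1^2=r_0r_2$. The odds increase with $k$ if $\alpha+\beta<1$ (positive correlation) and decrease if $\alpha+\beta>1$. Define

$$r=\min\{r_0,r_2\},\qquad \delta=1-r-r^2,\qquad \lambda=\frac{\delta}{2+r}.$$

The *favorable value* is $\gamma=0$ if $\alpha+\beta\le1$, and $\gamma=1$ otherwise. An item whose neighbors both equal $\gamma$ has odds $r$. We also set

$$D=\frac{\beta(1-\alpha)^2}{(\alpha+\beta)(2-\alpha)}\ \text{ if }\gamma=0,\qquad D=\frac{\alpha^2\beta}{(\alpha+\beta)(2-\beta)}\ \text{ if }\gamma=1.$$

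Finally, $\tau_{\rm ind}(r)$ denotes the value of $\tau^*$ for independent items with infection odds $r$.

**Notation:** A *pattern* is a set $x$ of infected items, and $P(x)$ is its probability. We write $x+i$ for $x\cup\{i\}$ and $x-i$ for $x\setminus\{i\}$. Constants in $O(1)$ depend only on $\alpha$ and $\beta$.

## III. Main Results

The first result needs no Markov structure. It says that if any strategy beats individual testing, then so does one that pools a single pair after testing everything else.

**Theorem 2 (Converse).** *Let $P$ give positive probability to every pattern on $n$ items. Then $T^*(P)=n$ if and only if*

$$P(x)\le P(x+i)+P(x+i+j)\quad\text{for all }x\text{ and all distinct }i,j\notin x. \tag{2}$$

**Theorem 3 (Achievability).** *For all $\alpha,\beta\in(0,1)$,*

$$\tau^*\le 1-(1+r)D\,\bigl(1-\tau_{\rm ind}(r)\bigr). \tag{3}$$

*If $\delta\ge0$, then $T_n^*\le(1-\lambda D)n+O(1)$.*

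Together these answer our question.

**Corollary 4 (Cutoff).** *If $r\ge(\sqrt5-1)/2$, then $T_n^*=n$ for every $n$, and $\tau^*=1$. Otherwise $\tau^*<1$.*

*Proof.* Every item has conditional odds at least $r$ given the others. For items $1$ and $n$, this follows by extending the chain and averaging over the added neighbor. If $r\ge(\sqrt5-1)/2$, then $r+r^2\ge1$, so (2) holds. Otherwise $\lambda D>0$. Now apply Theorems 2 and 3 and Lemma 1. ∎

Our last result shows that the strategy behind Theorem 3 remains optimal past the cutoff.

**Theorem 5 (Exact rate).**

*(a) Suppose that one of the following holds:*

$$\alpha+\beta<1,\qquad r\ge\sqrt2-1,\qquad 0\le\delta\le\frac{r^2(r_1-r)}{1+r}; \tag{4}$$

$$\alpha+\beta>1,\qquad 0\le\delta\le\frac{r(r_1-r)}{1+r_0}. \tag{5}$$

*Then $T_n^*=\tau^*n+O(1)$, where*

$$\tau^*=1-\frac{1-r-r^2}{2+r}\,D.$$

*(b) If $\alpha+\beta<1$ and $r^2r_1\ge1+2r$, then (3) holds with equality.*

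On the cutoff curve we have $\delta=0$, and $r_1>r$ unless the items are independent. Part (a) and Corollary 4 therefore determine $\tau^*$ in a full neighborhood of every correlated chain on the curve.

The savings this close to the cutoff are small, and the entropy bound is far from tight. For instance, $(\alpha,\beta)=(0.55,0.2)$ satisfies (4) and has prevalence about $0.73$. Here $\tau^*\approx0.9976$, while the entropy bound gives only about $0.794$.

Part (b) covers every value of $r$: take $\beta=r(1-\alpha)^2/\alpha$ with $\alpha$ close to $1$. We do not determine $\tau^*$ outside the regions of Corollary 4 and Theorem 5.

## IV. Proofs of Theorems 2, 3 and 5

### A. Testing and Decoding Scheme

*Phase 1.* Test item $1$. After testing an item $i<n$, skip $i+1$ and test $i+2$ if $U_i=\gamma$ and $i+2\le n$. Otherwise test $i+1$. A skipped item is *reserved* if both of its neighbors equal $\gamma$. Test the other skipped items individually.

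Conditioning on the outcomes of this phase is the same as conditioning on the values of the tested items. By the Markov property, the reserved items are then independent, each with odds $r$.

To count them, define

$$M=\sum_{R}\left\lfloor\frac{|R|-1}{2}\right\rfloor,$$

where $R$ ranges over the maximal runs of the value $\gamma$ in $U^n$. The first item of such a run is never skipped, so exactly $M$ reserved items have value $\gamma$.

A run starts at a given position $j>1$ with probability $\alpha\beta/(\alpha+\beta)$. It continues at each step with probability $\pi$, where $\pi=1-\alpha$ if $\gamma=0$ and $\pi=1-\beta$ if $\gamma=1$. Hence

$$\mathbb E[M]=n\,\frac{\alpha\beta}{\alpha+\beta}\sum_{k\ge1}\pi^{2k}+O(1)=r^\gamma Dn+O(1). \tag{6}$$

A reserved item has value $\gamma$ with probability $r^\gamma/(1+r)$. On average there are therefore $(1+r)Dn+O(1)$ reserved items, of which $Dn+O(1)$ are healthy.

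*Phase 2.* Applying an optimal strategy for independent items to the reserved ones gives (3).

For the explicit bound, we use the pairwise algorithm [7]. While at least two reserved items $a,b$ are undecided, test $\{a,b\}$.

- If the test is negative, both are healthy.
- If it is positive, test $a$. If $a$ is healthy, then $b$ is infected. If $a$ is infected, then $b$ stays undecided, and its conditional law is unchanged.

A last remaining item is tested alone.

Let $h=1/(1+r)$. In one round, the number of items decided minus the number of tests has mean $h^2-rh=\delta h^2$. The number of healthy items decided has mean $(2+r)h^2$. The total expected saving is thus $\lambda$ times the expected number of healthy items decided in rounds, which gives $\lambda Dn+O(1)$. This proves Theorem 3. ∎

### B. Counting Wasted Tests

Fix a prior $P$ of full support and a zero-error strategy, which we may take to be deterministic. The strategy is a binary tree with a pool $G_v$ at each internal node $v$. Distinct patterns reach distinct leaves.

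An item is *cleared at $v$* if it belongs to an earlier negative test on the path to $v$. Deleting cleared items from a pool does not change its outcome. We may therefore assume that every pool is nonempty and contains no cleared item. We repeatedly use the following fact:

$$\text{if $x$ reaches $v$ and $i$ is not cleared at $v$, then $x+i$ reaches $v$.} \tag{7}$$

A *visit* is a pair $(v,x)$ such that $x$ reaches the internal node $v$. Its *weight* is $P(x)$. We distinguish three kinds:

- It is *negative* if $x\cap G_v=\emptyset$.
- It *isolates* $i$ if $x\cap G_v=\{i\}$. It is a *repeat* if an earlier test on the path also isolates $i$.
- It is *multiple* if $|x\cap G_v|\ge2$. It is *spare* if, in addition, $x\setminus G_v$ does not reach $v$.

Let $Z$ be the total weight of the spare visits. Define the *gain* of a negative visit $(v,x)$ with pool $G=G_v$ as

$$\Gamma(v,x)=(|G|-1)P(x)-\sum_{S\subseteq G,\ |S|\ge2}P(x\cup S)-\Bigl(\sum_{i\in G}P(x+i)-\max_{i\in G}P(x+i)\Bigr).$$

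Individual tests have gain $0$.

**Lemma 2.** $\displaystyle n-\mathbb E[T]\le\sum_{(v,x)\text{ negative}}\Gamma(v,x)-Z.$

*Proof.* Let $c_i(x)$ be the node at which the paths of $x-i$ and $x+i$ part. If $i\notin x$, this is the unique negative test containing $i$ on the path of $x$. If $i\in x$, it is the first test that isolates $i$. So the negative pools partition the healthy items, and exactly $|x|$ isolating tests are not repeats. Along the path of $x$, this gives

$$n-T(x)=\sum_{v\text{ negative}}(|G_v|-1)-\#\{\text{multiple visits}\}-\#\{\text{repeats}\}. \tag{8}$$

By (7), the multiple visits that are not spare are exactly the visits $(v,x\cup S)$ with $(v,x)$ negative, $S\subseteq G_v$ and $|S|\ge2$. Each arises once.

Next, fix a negative visit $(v,x)$ and distinct $i,j\in G_v$. The patterns $x+i$ and $x+j$ both reach the positive child of $v$, and they must part later. The pool at which they part misses $x$ and contains exactly one of the two items, say $i$. It is then a repeat for $x+i$. So, for all but at most one $i\in G_v$, the pattern $x+i$ has a repeat isolating $i$.

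Such a repeat determines $i$, $x$ and $v=c_i(x)$, so none is counted twice. Averaging (8) proves the lemma. ∎

*Proof of Theorem 2.* Assume (2). For a negative visit, let $j$ attain the maximum in the definition of the gain. Then

$$\Gamma(v,x)\le\sum_{i\in G_v-j}\bigl[P(x)-P(x+i)-P(x+i+j)\bigr]\le0,$$

and Lemma 2 gives $\mathbb E[T]\ge n$.

Conversely, suppose that (2) fails at $(x,i,j)$. Test all other items individually. If they do not show the pattern $x$, test $i$ and $j$ individually as well. If they do, use Ungar's two-item procedure: test $\{i,j\}$, then $i$ if the pool is positive, then $j$ if $i$ is infected. The expected saving is $P(x)-P(x+i)-P(x+i+j)>0$. ∎

### C. Optimality of the Scheme

We prove Theorem 5(a) here and Theorem 5(b) in Appendix C.

Reveal for free the positions of the first and last items of value $\gamma$, and call these two items the *ends*. This also reveals everything outside them. Let $N$ be the number of items strictly between the ends, with $N=0$ if there are not two such items. Then $\mathbb E[N]=n-O(1)$.

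From now on, $P$ is the conditional law of these $N$ items. For $i\notin x$ it satisfies $P(x+i)=r_kP(x)$, where $k$ counts the infected neighbors of $i$, ends included. The runs defining $M$ also include the ends. By (6), it suffices to prove that every zero-error strategy for $P$ satisfies

$$N-\mathbb E[T]\le\lambda r^{-\gamma}\,\mathbb E[M]. \tag{9}$$

The variable $M$ enters through a simple observation:

> $(\ast)$ A set of pairwise non-adjacent items, each interior to a run of the value $\gamma$, has at most $M$ members.

Since all odds are at least $r$, a negative visit with $|G_v|=m$ satisfies

$$\Gamma(v,x)\le\bigl(m+r-(1+r)^m\bigr)P(x). \tag{10}$$

The next lemma, proved in Appendix B, charges gains to healthy items at the price $\lambda$ each.

**Lemma 3.** *Suppose that $r\ge\sqrt2-1$ and $\delta\ge0$. Let $A$ be any set of negative visits with pools of size at least $2$. There is a set $A'$ of negative visits such that*

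$$\sum_{(v,x)\in A}\Gamma(v,x)\le\lambda\sum_{(w,y)\in A\cup A'}|G_w|\,P(y)+\frac{\delta}{r}\,Z. \tag{11}$$

*Each member of $A'$ has the form $(w,x+b)$ with $G_w=\{a\}$, where $(v,x)\in A$, the items $a,b\in G_v$ are distinct, and $w$ is a descendant of $v$.*

It remains to choose $A$ so that the other visits can be discarded and the sum on the right of (11) is controlled by $(\ast)$.

**Positive correlation.** Assume (4), and put

$$\rho=\frac{r+rr_1}{1+r}\le r_1.$$

The upper bound on $\delta$ in (4) is equivalent to $r+r\rho\ge1$, and also to $r^2(2+r_1)\ge1$.

Call a node $v$ *guarded* if every neighbor of every item in $G_v$ is an end or is cleared at $v$. We claim that the total gain at an unguarded node is at most $0$.

Let $m=|G_v|\ge2$, and let $B$ be the total weight of the negative visits at $v$. Choose $a\in G_v$ with a neighbor $a'$ that is neither an end nor cleared.

*Case 1: $a'\notin G_v$.* By (7), the map $x\mapsto x+a'$ sends negative visits at $v$ with $a'\notin x$ to negative visits at $v$. It multiplies weights by at least $r$. So patterns containing $a'$ carry at least a fraction $r/(1+r)$ of $B$. In these patterns $a$ has odds at least $r_1$, and hence $\sum_xP(x+a)\ge\rho B$. Keeping only the sets $S=\{a,b\}$ in the gain, we obtain

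$$\sum_x\Gamma(v,x)\le(m-1)(1-r-r\rho)B\le0.$$

*Case 2: $a'\in G_v$.* Keep the set $\{a,a'\}$ and, for each other $b\in G_v$, the sets $\{a,b\}$, $\{a',b\}$ and $\{a,a',b\}$. This gives

$$\frac{\Gamma(v,x)}{P(x)}\le(1-r-rr_1)+(m-2)\bigl(1-r-r^2(2+r_1)\bigr)\le0.$$

The claim follows.

Apply Lemma 3 to the negative visits at guarded nodes with $m\ge2$. If $(w,y)\in A\cup A'$ and $i\in G_w$, then $i$ is healthy in $y$, and each of its neighbors is an end or was cleared strictly earlier. For fixed $y$, these items $i$ are distinct, pairwise non-adjacent and interior to healthy runs.

By $(\ast)$, the sum on the right of (11) is at most $\mathbb E[M]$. Moreover, $r\ge\sqrt2-1$ implies $\delta\le r$. Lemma 2 now gives (9).

**Negative correlation.** Assume (5). The favorable neighbors are now infected, and a strategy may be almost sure of an infection without having certified it. We therefore classify visits instead of nodes.

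Since $r_0=r_1^2/r$, condition (5) implies

$$\delta\le\frac{r^2(r_1-r)}{r_1^2}\le\frac r4. \tag{12}$$

Thus $r>0.55$. The coefficient in (10) is concave in $m$, zero at $m=1$ and negative at $m=3$. So only pools of size two can have positive gain.

Consider a negative visit $(v,x)$ with pool $G=\{a,b\}$. Let $\partial G$ be the set of items, other than the ends, that are adjacent to $a$ or $b$. Put the visit in the first of the following classes that applies.

1. *$\partial G\not\subseteq x$.* One of $a,b$ has a healthy neighbor. By (5),
$$\Gamma(v,x)\le(1-r-rr_1)P(x)\le-\delta r_0P(x).$$
In the remaining classes $\partial G\subseteq x$, so $\Gamma(v,x)=\delta P(x)$.

2. *$x-j$ reaches $v$ for some $j\in\partial G$.* Then $(v,x-j)$ is in class 1, and $P(x)\le r_0P(x-j)$. This class 1 visit determines $x=(x-j)\cup\partial G$. Hence classes 1 and 2 together have total gain at most $0$.

3. *$z=x+a+b-j$ reaches $v$ for some $j\in\partial G$.* Then $(v,z)$ is spare, because $x-j$ does not reach $v$. It determines $x=(z\setminus G)\cup\partial G$. Since $j$ has an infected neighbor in $z$, we have $P(z)\ge r^2P(x)/r_1$. Hence this class has total gain at most $(\delta r_1/r^2)Z$.

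4. *All remaining visits.* These form the set $A$.

By (12), we have $\delta/r+\delta r_1/r^2\le(r_1^2-r^2)/r_1^2<1$. Lemmas 2 and 3 therefore give

$$N-\mathbb E[T]\le\lambda\sum_{(w,y)\in A\cup A'}|G_w|\,P(y). \tag{13}$$

Take $(w,y)\in A\cup A'$ and $i\in G_w$, and put $z=y+i$. The pair $(z,i)$ determines $y$ and $w=c_i(z)$. There is a visit $(v,x)\in A$ with $i\in G_v$ and $x\subseteq z\subseteq x\cup G_v$, such that $w$ is $v$ or a descendant of $v$. Both neighbors of $i$ are infected, so $P(y)=P(z)/r$.

Let $j$ be a neighbor of $i$ other than an end. If $z-j$ reached $v$, then by (7) so would $(x\cup G_v)-j$, which is impossible in class 4. Since $z$ does reach $v$, the node $c_j(z)$ strictly precedes $v$, and hence $c_i(z)$.

For fixed $z$, the items $i$ arising in this way are thus pairwise non-adjacent and interior to infected runs. By $(\ast)$, the sum in (13) is at most $\mathbb E[M]/r$. This proves (9), and with it Theorem 5(a). ∎

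## V. Conclusion

At constant prevalence, whether pooling helps under Markovian correlation depends only on the lowest risk an item can have given its neighbors. Just past the cutoff, an optimal strategy uses individual tests to create as many such low-risk items as possible, and pools only those.

The rate farther from the cutoff remains open. When both healthy and infected runs are long, one expects that several consecutive items should be skipped at once. Theorem 2 also applies to higher-order chains and graphical models of full support, and it would be interesting to find the analogue of the scanning phase for them.

## References

[1] A. N. Ravi and I. Shomorony, "Fundamental limits of non-adaptive group testing with Markovian correlation," arXiv:2501.12588, 2025.

[2] A. N. Ravi and I. Shomorony, "Fundamental limits of non-adaptive group testing with Markovian correlation," in *Proc. AISTATS*, PMLR vol. 300, pp. 2305–2313, 2026.

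[3] M. Aldridge, "Individual testing is optimal for nonadaptive group testing in the linear regime," *IEEE Trans. Inf. Theory*, vol. 65, no. 4, 2019.

[4] P. Ungar, "The cutoff point for group testing," *Comm. Pure Appl. Math.*, vol. 13, no. 1, 1960.

[5] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.*, vol. 14, no. 4, 1943.

[6] Y. C. Yao and F. K. Hwang, "Individual testing of independent items in optimal group testing," *Probab. Eng. Inform. Sci.*, vol. 2, 1988.

[7] Y. C. Yao and F. K. Hwang, "On optimal nested group testing algorithms," *J. Statist. Plann. Inference*, vol. 24, 1990.

[8] Y. Malinovsky and V. Skorniakov, "The optimality of a nested generalized pairwise group testing procedure," arXiv:2506.15797, 2025.

[9] M. Aldridge, "Rates of adaptive group testing in the linear regime," arXiv:1901.09687, 2019.

[10] S. D. Lendle, M. G. Hudgens, and B. F. Qaqish, "Group testing for case identification with correlated responses," *Biometrics*, vol. 68, 2012.

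[11] P. Nikolopoulos, S. R. Srinivasavaradhan, T. Guo, C. Fragouli, and S. N. Diggavi, "Community-aware group testing," *IEEE Trans. Inf. Theory*, vol. 69, no. 7, 2023.

[12] H. Nikpey, S. Sarkar, and S. Saeedi Bidokhti, "Group testing with general correlation using hypergraphs," arXiv:2412.17751, 2024.

[13] M. Aldridge, L. Baldassini, and O. Johnson, "Group testing algorithms: bounds and simulations," *IEEE Trans. Inf. Theory*, vol. 60, no. 6, 2014.

## Appendix A: Proof of Lemma 1

Flipping one item multiplies the probability of a pattern by at least a constant $\kappa=\kappa(\alpha,\beta)>0$. It suffices to show that a strategy with error probability $\varepsilon$ satisfies

$$T_n^*\le\mathbb E[T]+\varepsilon n+1/\kappa.$$

This inequality is linear in $\mathbb E[T]$ and $\varepsilon$, so we may assume that the strategy is deterministic.

We extend the strategy at each leaf $\ell$, whose output we call $\hat x$. If $\hat x$ does not reach $\ell$, test every item. Otherwise, let $F$ be the set of items whose flip in $\hat x$ gives another pattern reaching $\ell$, and test these individually. Stop if they all agree with $\hat x$, and test all remaining items if they do not.

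The extended strategy makes no error. Suppose that $y$ reaches $\ell$ and agrees with $\hat x$ on $F$. An item of $y\setminus\hat x$ is in no negative test, so it would belong to $F$. Hence $y\subseteq\hat x$. If $i\in\hat x\setminus y$, then $y\subseteq\hat x-i\subseteq\hat x$, so $\hat x-i$ reaches $\ell$ and again $i\in F$. Therefore $y=\hat x$.

The extension costs at most $n$ tests when $\hat x$ is wrong, and $|F|$ tests when it is right. Since $\kappa|F|P(\hat x)\le\Pr(\ell\text{ is reached})$, the second case contributes at most $1/\kappa$ in total. ∎

## Appendix B: Proof of Lemma 3

Put $g(m)=m+r-(1+r)^m-\lambda m$. We have $1-\lambda=(1+r)^2/(2+r)$ and $r(2+r)\ge1$, so

$$g(2)=\lambda r\ge0,\qquad g(3)-g(2)=(1+r)^2\left(\frac1{2+r}-r\right)\le0.$$

With $t=(1+r)^2\ge2$, we also have $g(4)\le t(5/3-t)+r\le r-2/3<0$. By concavity, $g(m)<0$ for all $m\ge4$.

Call a pool *small* if it has at most three items. Let $W$ be the weight of the visits in $A$ with small pools. By (10),

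$$\sum_{(v,x)\in A}\Gamma(v,x)\le\lambda\sum_{(v,x)\in A}|G_v|\,P(x)+\lambda rW. \tag{14}$$

Fix $(v,x)\in A$ with a small pool. Start at the positive child of $v$ and answer tests according to $x$. Stop at the first node $w$ whose pool meets $G_v$ and either is small or misses $x$.

Every pool passed on the way avoids $G_v$ or meets $x$. So all patterns $x\cup S$ with $\emptyset\ne S\subseteq G_v$ follow this path. They cannot share a leaf, so $w$ exists. Choose $a\in G_w\cap G_v$.

*Case 1: $G_w=\{a\}$.* Choose $b\in G_v-a$ and put $(w,x+b)$ in $A'$. Its weight is at least $rP(x)$. This assignment is injective: $v$ is the last node before $w$ with a small pool containing $a$, and $x=(x+b)\setminus G_v$.

*Case 2: $|G_w|\ge2$.* If $x$ meets $G_w$, in which case $G_w$ is small, put $z=x+a$. Otherwise choose $c\in G_w-a$ and put $z=x+a+c$. By (7), $(w,z)$ is a multiple visit. It is spare, because $z\setminus G_w$ is a subset of $x$ and so cannot take the positive branch at $v$.

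We bound the weight assigned to a given spare visit $(w,z)$. The pair $(w,x)$ determines $v$, as the node where $x$ leaves the path to $w$. So it is enough to count the possible patterns $x$.

- If $|z\cap G_w|=2$, then $x$ is obtained by deleting one or both of these items. The total weight is at most $(2/r+1/r^2)P(z)$.
- If $|z\cap G_w|=3$, then exactly one item is deleted. The total weight is at most $(3/r)P(z)$, which is smaller.

No other intersection size occurs. Combining the two cases gives

$$rW\le\sum_{(w,y)\in A'}P(y)+\left(2+\frac1r\right)Z.$$

Since $r\le1$, we have $\lambda(2+1/r)\le\delta/r$. Substituting in (14) proves (11). ∎

## Appendix C: Proof of Theorem 5(b)

We work between two healthy ends, with $N$, $P$ and $\rho$ as in Section IV-C. The hypothesis is equivalent to $\rho r/(1+r)\ge1$. By (3) and (6), it suffices to prove

$$N-\mathbb E[T]\le\bigl(1-\tau_{\rm ind}(r)\bigr)(1+r)\,\mathbb E[M]. \tag{15}$$

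In the spirit of [6], we simulate the given strategy while testing its high-risk items alone.

**The simulation.** The simulator may *open* an item, that is, learn its value. An unopened item is *reserved* if each of its neighbors is an end or an opened healthy item. To answer a pool $G$, the simulator proceeds as follows.

1. While $G$ contains no opened infected item and some unopened, unreserved item, open the first such item.
2. If $G$ contains an opened infected item, answer positive.
3. Otherwise, test the reserved items of $G$ together and report the result. If there are none, answer negative.

Let $I$ be the number of tests performed in step 3, and let $K$ be the final number of reserved items. Reserved items are never opened. Every other item is eventually opened, since otherwise flipping it would change no answer.

**Counting the openings.** We claim that

$$N-\mathbb E[K]\le\mathbb E[T-I]. \tag{16}$$

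We match the openings with three disjoint families of tests that are not counted in $I$.

First, each opened infected item is matched with the first test that isolates it. That test is answered in step 2.

Second, a healthy item opened as the only unopened member of its pool is matched with that test, which is negative and contains no reserved item.

Third, suppose that $a$ is about to be opened while the pool contains another unopened item $b$. Condition on the simulator's history $H$. The item $a$ has an opened infected neighbor or an unopened neighbor $a'$. In the latter case, neither $a$ nor $a'$ has appeared in a test in step 3. The computation in Case 1 of Section IV-C, together with $r_1\ge\rho$, shows in either case that $a$ has odds at least $\rho$.

The item $b$ has appeared in no negative test, so its odds are at least $r$ even given $U_a=1$. Therefore

$$\Pr(U_a=U_b=1\mid H)\ge\rho\,\frac r{1+r}\,\Pr(U_a=0\mid H)\ge\Pr(U_a=0\mid H).$$

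On the event $U_a=U_b=1$, the current test is multiple, is answered in step 2, and causes no further opening. In expectation, these multiple tests pay for all remaining openings of healthy items. This proves (16).

**Counting the tests on reserved items.** When an item becomes reserved, it has odds exactly $r$ and is independent of all other items given the history. The healthy reserved items satisfy $(\ast)$, so

$$\mathbb E[K]\le(1+r)\,\mathbb E[M].$$

A tester with a supply of independent items of odds $r$ can imitate the simulation. It draws the opened values using private randomness, assigns a fresh item to each newly reserved position, and performs the tests of step 3. This identifies $K$ items without error using $I$ tests.

Repeat this until fewer than $N$ items of the supply remain, and test those individually. If $\mathbb E[K]>0$, Wald's identity shows that the resulting rate tends to $\mathbb E[I]/\mathbb E[K]$ as the supply grows. Hence $\mathbb E[I]\ge\tau_{\rm ind}(r)\,\mathbb E[K]$, which also holds trivially if $\mathbb E[K]=0$.

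Combining this with (16) gives $N-\mathbb E[T]\le(1-\tau_{\rm ind}(r))\,\mathbb E[K]$, and (15) follows. ∎
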